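# Beating 1/2 for the 2-Catalog Segmentation Problem at Every Catalog Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-Catalog Segmentation problem asks for two catalogs, each holding $k$ of $n$ items, that maximize the total number of wanted items when every customer receives the better catalog. Write $\sigma=k/n$. Xu, Ye and Zhang asked for which $k$ the greedy ratio $1/2$ can be beaten. They beat it for $\sigma\ge 1/3$ and reached $0.67$ at $\sigma=1/2$. We give a randomized polynomial time algorithm with ratio $\frac12+\frac1{200}\sqrt{\sigma\ln(e/\sigma)}$ for every $k$. For fixed $\sigma$, the Lasserre hierarchy gives better constants. With a computer-assisted inequality of Austrin, Benabbas and Georgiou, it gives $0.87$ for $\sigma\ge1/2$ and $0.81$ at $\sigma=1/3$. As $\sigma\to0$, it gives $\frac12+(\sqrt{2/\pi}-o(1))\sqrt{\sigma\ln(1/\sigma)}$. We also show that the constant $\sqrt{2/\pi}$ cannot be raised above $1$. This limit is unconditional as an integrality gap for the hierarchy, and it holds for all polynomial time algorithms under a hypothesis on random constraint satisfaction problems.

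## 1 Introduction

An instance of the 2-Catalog Segmentation problem (2-CSP) of Kleinberg, Papadimitriou and Raghavan [10] has a set $A$ of $n$ items, a set $B$ of $m$ customers, and an integer $1\le k\le n$. Customer $j$ wants the items in $S_j\subseteq A$. We seek catalogs $A_1,A_2\subseteq A$ of size $k$, possibly overlapping, that maximize
$$\sum_{j\in B}\max\{|S_j\cap A_1|,\ |S_j\cap A_2|\}.$$

Equivalently, we choose the catalogs together with a partition $B=B_1\cup B_2$ that says who receives which. Let $w_{ij}=1$ if $i\in S_j$, and $w_{ij}=0$ otherwise. Put $d_i=\sum_jw_{ij}$, $W=\sum_id_i$ and $\sigma=k/n$. We assume $W>0$ and denote the optimum by $w_*$. A randomized algorithm has ratio $R$ if its expected value is at least $Rw_*$ on every instance.

### 1.1 Previous results

Sending everybody the $k$ items of largest degree gives ratio $\max\{1/2,\sigma\}$, and dense instances have an approximation scheme [10]. Dodis, Guruswami and Khanna [6] used semidefinite programming (SDP) to obtain $0.56$ for $\sigma=1/2$. Xu, Ye and Zhang [15] found an SDP relaxation for general $k$. Their ratio exceeds $1/2$ for $\sigma\ge1/3$ and is $0.67$ at $\sigma=1/2$. We know of no better guarantees for this problem. Ratios of about $0.73$ are known for the variant with disjoint catalogs and $\sigma=1/2$ (see [14]).

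As for hardness, Feige [7] ruled out an approximation scheme assuming that random 3SAT is hard to refute. Saket [13] did so assuming that NP has no randomized subexponential algorithms. According to [15], an unpublished manuscript of Asodi and Safra [1] shows that every constant ratio above $1/2$ is NP-hard when $k$ is unrestricted.

### 1.2 Our results and techniques

The question raised in [15] is how small $k$ can be if $1/2$ is to be beaten. We show that every $k=\Omega(n)$ admits a constant improvement, and we estimate its size.

- For every $k$, the ratio $\frac12+\frac1{200}\sqrt{\sigma\ln(e/\sigma)}$ is attained in randomized polynomial time, with an exponent independent of $\sigma$ (Theorem 3).
- For fixed $\sigma$, the ratio $0.67$ improves to $0.87$, and the ratio at $\sigma=0.33$ improves from $0.5086$ to $0.813$ (Theorem 9). This result uses a computer-assisted inequality from [2].
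- For small fixed $\sigma$, the constant $\frac1{200}$ improves to $\sqrt{2/\pi}-o(1)$ (Theorem 10).
- As $\sigma\to0$, the constant cannot exceed $1+o(1)$ relative to the Lasserre relaxation, even at degree $\Omega(n)$. Under a random constraint satisfaction hypothesis, the same limit applies to every polynomial time algorithm (Theorem 11).

Let $x,y\in\{0,1\}^n$ indicate the catalogs, and let $z_j=1$ on $B_1$ and $z_j=-1$ on $B_2$. The objective is
$$f(x,y,z)=\sum_{i,j}w_{ij}\frac{x_i(1+z_j)+y_i(1-z_j)}2=\sum_id_i\frac{x_i+y_i}2+\frac12\sum_{i,j}w_{ij}(x_i-y_i)z_j.\tag{1}$$
Replace $(x_i+y_i)/2$ by a number $p_i\in[0,1]$, and replace $x_i-y_i$ and $z_j$ by vectors $u_i$ and $v_j$. This gives the relaxation
$$\begin{array}{rll}
w_{SDP}:=&\text{Maximize}&\sum_id_ip_i+\frac12\sum_{i,j}w_{ij}\,u_i\cdot v_j\\[2pt]
&\text{subject to}&\sum_ip_i=k,\qquad\sum_iu_i=0,\qquad\|v_j\|=1,\\[2pt]
&&\|u_i\|^2\le2\min\{p_i,1-p_i\},\\[2pt]
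&&|u_i\cdot v_j|\le2\min\{p_i,1-p_i\}\qquad\text{for all }i\in A,\ j\in B.
\end{array}\tag{2}$$
It is a condensed form of the relaxation of [15] with triangle inequalities. Our gain comes from the analysis.

The analysis selects item $i$ when a Gaussian correlated with $u_i$ falls in a tail of probability about $p_i$. Small tails earn a logarithmic gain, as in the rounding of unique games [5]. The number of selected items may fluctuate greatly, and we do not try to control its variance. Instead we mix the selected set into a fixed fractional catalog, with a weight that depends on its size. The constraint $\sum_iu_i=0$ removes the bias introduced by this comparison.

For the better constants we use the conditioning method of Raghavendra and Tan [12] and Barak, Raghavendra and Steurer [4]. The ratio $0.87$ comes from applying the Max-Bisection rounding of Austrin, Benabbas and Georgiou [2] to the quadratic part of (1). The loss on the linear part is charged to the greedy solution.

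### 1.3 Organization of the paper

Section 2 describes the algorithm for general $k$, and Section 3 analyzes it. Section 4 treats fixed $\sigma$. Section 5 states the upper bound, and Section 6 lists what remains open. Two longer proofs are in the appendices. As is customary, we treat the solution of semidefinite programs and the sampling of Gaussians as exact.

## 2 Randomized algorithm

Call $x\in[0,1]^n$ a *fractional catalog* if $\sum_ix_i\le k$. As in [15], the final catalogs are computed from the partition of the customers alone.

**Adjusting Procedure:** Given $z\in\{-1,1\}^m$, let $A_1$ consist of $k$ items with the most neighbors in $B_1$, and $A_2$ of $k$ items with the most neighbors in $B_2$. Write $\mathrm{val}(z)$ for the resulting value of (1).

The greedy value is $G=\mathrm{val}(1,\dots,1)$.

**Lemma 1** *If $x,y$ are fractional catalogs, then $\mathrm{val}(z)\ge f(x,y,z)$. In particular $G\ge\sum_id_ix_i$, and $G\ge\sigma W$.*

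**Proof:** For fixed $z$, the function $f$ is linear in $(x,y)$ with nonnegative coefficients. The procedure picks the $k$ largest coefficients for each catalog. For the last claim take $x_i=\sigma$ for all $i$. □

**Randomized Rounding:** Take an optimal solution of (2) and a standard Gaussian vector $g$. Set $z_j=\mathrm{sign}(g\cdot v_j)$ as in [9], and apply the adjusting procedure.

The algorithm performs $3200n^2$ independent roundings. It returns the best of these solutions and the greedy one.

We need some Gaussian notation. Let $\phi$ be the standard normal density. Let $\tau(p)\in[-\infty,\infty]$ be the point that a standard normal variable exceeds with probability $p$. Define
$$J(p)=\frac1\pi e^{-\tau(p)^2/2},\qquad\psi(p)=\frac{J(p)}{\sqrt{2p}}.$$
For a vector $a$ with $\|a\|\le1$, the Gaussian *attached to* $a$ is $g\cdot a+\sqrt{1-\|a\|^2}\,g'$, where $g'$ is a new independent standard normal variable at each use. Gaussians attached to $a$ and $a'$ are standard and have correlation $a\cdot a'$. Note that
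$$\|u\|^2\le2p\ \text{ and }\ 0\le\Lambda\le\psi(p)\quad\Longrightarrow\quad\|\Lambda u/J(p)\|\le1.\tag{3}$$

**Lemma 2** *(a) If $0<p\le1/2$, then $\psi(p)\ge\frac14\sqrt{p\ln(e/p)}$.*

*(b) Let $0<p\le2/3$, $0\le\beta\le1/5$ and $|t|\le\beta p$. If $X,Z$ are jointly standard normal with correlation $t/J(p)$, then*
$$\big|E[\mathbf 1\{X>\tau(p)\}\,\mathrm{sign}(Z)]-t\big|\le3\beta^3p.$$

**Proof:** Write $\tau=\tau(p)$ and $h=\phi(\tau)/p=E[X\mid X>\tau]$. Then $J(p)=\sqrt{2/\pi}\,ph$, and $h$ decreases with $p$.

(a) Here $0\le\tau\le h$ and $h^2\ge2/\pi$. Using $\ln h\le(h^2-1)/2$, we get
$$\ln(e/p)=1+\ln h+\tau^2/2+\ln\sqrt{2\pi}\le h^2+1.42\le4h^2.$$
The claim follows since $\psi(p)=h\sqrt{p/\pi}$.

(b) Here $h\ge0.54$ and $-0.44\le\tau\le h$, so $1+\tau^2\le5h^2$. The correlation $\rho=t/J(p)$ satisfies $|\rho|\le\sqrt{\pi/2}\,\beta/h<1/2$. The derivative of $\Pr[X>\tau,Z>0]$ with respect to the correlation is the bivariate normal density at $(\tau,0)$. Hence the expectation equals
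$$J(p)\int_0^\rho(1-r^2)^{-1/2}\exp\Big(-\frac{\tau^2r^2}{2(1-r^2)}\Big)\,dr.$$
For $|r|\le1/2$ the integrand lies between $1-\tau^2r^2$ and $1+r^2$. The error is therefore at most $|t|\rho^2(1+\tau^2)/3\le\frac{5\pi}6\beta^3p$. □

## 3 Analysis of the algorithm

Put $\omega=\sqrt{\sigma\ln(e/\sigma)}$, so that $\sqrt\sigma\le\omega\le1$.

**Theorem 3** *For every $1\le k\le n$, the algorithm of Section 2 runs in polynomial time and has expected value at least*
$$\Big(\frac12+\frac\omega{200}\Big)w_{SDP}\ \ge\ \Big(\frac12+\frac\omega{200}\Big)w_*.$$

Write $V=w_{SDP}$ and $\eta=\omega/200$. Define
$$q_i=\min\{p_i,\tfrac12\},\qquad\kappa=\sum_iq_i,\qquad D=\sum_id_iq_i,\qquad A_0=\{i:q_i<\sigma/20\}.$$
The constraints of (2) give $\|u_i\|^2\le2q_i$ and $|u_i\cdot v_j|\le2q_i$. With Lemma 1 they also give
$$V\le\sum_id_i\big(p_i+\min\{p_i,1-p_i\}\big)=2D\le2G.\tag{4}$$
If $G\ge(\frac12+\eta)V$, the theorem holds. For the rest of this section we assume
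$$G<(\tfrac12+\eta)V\le(1+2\eta)D.\tag{5}$$

**Lemma 4** *Under (5),*
$$\sum_{i,j}w_{ij}\,u_i\cdot v_j\ge(2-8\eta)D\qquad\text{and}\qquad\sum_{i\in A_0}q_i\Big(d_i+\frac D\kappa\Big)\le(0.1+2.1\eta)D.$$

**Proof:** Since $p$ is a fractional catalog, the first sum equals $2(V-\sum_id_ip_i)\ge2(V-G)\ge(1-2\eta)V$. By (4) and (5), $V\ge2D/(1+2\eta)$. This proves the first claim.

The vector $\min\{2,k/\kappa\}\,q$ is a fractional catalog. So Lemma 1 and (5) give $k\le(1+2\eta)\kappa$, and hence
$$\sum_{i\in A_0}q_i\le k/20\le0.05(1+2\eta)\kappa.$$
The vector with entries $0.95q_i+q_i\mathbf 1\{i\in A_0\}$ is also a fractional catalog. Therefore
$$\sum_{i\in A_0}d_iq_i\le G-0.95D\le(0.05+2\eta)D.$$
These two estimates give the second claim. □

We now construct a random set of items, which is used only in the analysis. Let $\Lambda=\omega/18$. The function $p\ln(e/p)$ increases on $(0,1]$, so Lemma 2(a) gives $\psi(q_i)\ge\omega/(4\sqrt{20})\ge\Lambda$ for $i\notin A_0$. For these items, let $X_i$ be attached to $\Lambda u_i/J(q_i)$, as (3) permits. For $i\in A_0$, let $X_i$ be attached to the zero vector. The vector $g$ is the one used in the rounding. Put
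$$S=\{i:X_i>\tau(q_i)\},\qquad\xi_i=\sum_jw_{ij}(1+z_j),\qquad\bar\xi=\frac1\kappa\sum_iq_i\xi_i,\qquad Y=\sum_{i\in S}(\xi_i-\bar\xi).$$
Then $\Pr[i\in S]=q_i$ and $E|S|=\kappa$.

**Lemma 5** *Under (5), $E[Y]\ge1.59\,\Lambda D$.*

**Proof:** Let $\bar w_j=\kappa^{-1}\sum_iq_iw_{ij}$, so that $\sum_j\bar w_j=D/\kappa$. Then
$$E[Y]=\sum_iq_i\Big(d_i-\frac D\kappa\Big)+\sum_{i,j}(w_{ij}-\bar w_j)\,E[\mathbf 1\{i\in S\}z_j].$$
The first sum is zero. In the second sum, the terms with $i\in A_0$ vanish by independence. For $i\notin A_0$, Lemma 2(b) with $\beta=2\Lambda$ shows that $E[\mathbf 1\{i\in S\}z_j]$ is within $24\Lambda^3q_i$ of $\Lambda\,u_i\cdot v_j$. Since $\sum_{i,j}(w_{ij}+\bar w_j)q_i=2D$,
$$E[Y]\ge\Lambda\sum_{i\notin A_0}\sum_j(w_{ij}-\bar w_j)\,u_i\cdot v_j-48\Lambda^3D.$$
Extending the double sum to all items changes it by at most $2\sum_{i\in A_0}q_i(d_i+D/\kappa)$. After the extension the terms with $\bar w_j$ cancel, because $\sum_iu_i=0$. By Lemma 4,
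$$E[Y]\ge\Lambda D\,(1.8-12.2\eta-48\Lambda^2)\ge1.59\,\Lambda D,$$
where we used $\eta\le1/200$ and $\Lambda\le1/18$. □

**Proof of Theorem 3:** In the manner of Frieze and Jerrum [8], we combine value and size in one random variable,
$$Y'=Y-\frac34\Lambda D\cdot\frac{|S|+\kappa}\kappa.$$
Lemma 5 gives $E[Y']\ge0.09\Lambda D$. Also $Y'\le2W\le2G/\sigma\le4D/\sigma$. Hence
$$\Pr[Y'>0]\ge\frac{0.09\Lambda\sigma}4=\frac{\sigma\omega}{800}\ge\frac1{800n^2}.$$

Suppose that $Y'>0$. Then $S$ is nonempty. Put
$$\theta=\frac{|S|}{2(|S|+\kappa)},\qquad x=(1-\theta)q+\frac{\theta\kappa}{|S|}\mathbf 1_S.$$
Both summands of $x$ have entries at most $1/2$, and $\sum_ix_i=\kappa\le k$. So $x$ is a fractional catalog. As $f(q,q,z)=D$, Lemma 1 and (4) give
$$\mathrm{val}(z)\ge f(x,q,z)=D+\frac12\sum_i(x_i-q_i)\xi_i=D+\frac{\kappa Y}{4(|S|+\kappa)}>\Big(1+\frac{3\Lambda}{16}\Big)D\ge\Big(\frac12+\frac\omega{192}\Big)V.$$

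With probability at least $1-e^{-4}>24/25$, one of the $3200n^2$ roundings attains this value. In every case the output is at least $G\ge V/2$. Since $\frac{24}{25}\cdot\frac1{192}=\frac1{200}$, the theorem follows. □

## 4 Using the Lasserre hierarchy

Regard polynomials in $x_i,y_i\in\{0,1\}$ and $z_j\in\{-1,1\}$ as functions on the corresponding cube. A *pseudo-expectation* of even degree $\ell$ is a linear functional $\tilde E$ on functions of degree at most $\ell$, with $\tilde E[1]=1$ and $\tilde E[h^2]\ge0$ whenever $\deg h\le\ell/2$. We call it *feasible* if
$$\tilde E\Big[h\Big(\sum_ix_i-k\Big)\Big]=\tilde E\Big[h\Big(\sum_iy_i-k\Big)\Big]=0\qquad\text{whenever }\deg h<\ell.$$
The Lasserre relaxation of degree $\ell$ maximizes $\tilde E[f]$ over feasible $\tilde E$. It is an SDP of size $(n+m)^{O(\ell)}$, and its value is at least $w_*$.

We use three standard facts. On any $\ell/2$ variables, $\tilde E$ agrees with a probability distribution. Its covariance matrix $\widetilde{\mathrm{Cov}}$ is positive semidefinite. Conditioning on the value of one variable preserves feasibility and lowers the degree by two.

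The next lemma is the conditioning argument of [4, 12]. We include a proof of the form we need.

**Lemma 6** *For $0<\zeta<1$, one can compute in time $(n+m)^{O(\zeta^{-3})}$ a feasible $\tilde E$ of degree at least $6$ with the following properties. First, $\tilde E[f]\ge w_*-\zeta W$. Second, the average of $|\widetilde{\mathrm{Cov}}(s,s')|$ over ordered pairs of the $2n$ variables $x_i,y_i$ is at most $\zeta$.*

**Proof:** Start from an optimal solution of degree $6+2\lceil\zeta^{-3}\rceil$. Consider
$$\Psi=\tilde E[f]/W-\zeta\cdot\mathrm{avg}_s\widetilde{\mathrm{Var}}(s)\in[-\tfrac14,1].$$
If the second property fails, some $s$ has $\mathrm{avg}_{s'}\widetilde{\mathrm{Cov}}(s,s')^2>\zeta^2$. Condition on a value of $s$ drawn from its marginal. On average this preserves $\tilde E[f]$ and lowers the variance of $s'$ by
$$\widetilde{\mathrm{Cov}}(s,s')^2/\widetilde{\mathrm{Var}}(s)\ge4\,\widetilde{\mathrm{Cov}}(s,s')^2.$$
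So one of the two values raises $\Psi$ by at least $4\zeta^3$. Choose that value and repeat. The process stops after fewer than $\zeta^{-3}$ steps, and then $\tilde E[f]/W\ge\Psi\ge w_*/W-\zeta$. □

From now on $\tilde E$ is this functional, $V=\tilde E[f]\le W$, $a_i=\tilde E[x_i]$ and $b_i=\tilde E[y_i]$. Both $a$ and $b$ are fractional catalogs with sum $k$. We assume $n\ge1/\zeta$, since smaller instances can be solved by enumerating the catalogs. We write $|x|=\sum_ix_i$.

**Lemma 7** *Let $\hat x,\hat y\in\{0,1\}^n$ and $\hat z\in\{-1,1\}^m$ be random, and let $\hat k\ge k$. Suppose that $|\hat x|$ and $|\hat y|$ have means at most $\hat k$ and variances $O(\zeta n^2)$. Then*
$$E[\mathrm{val}(\hat z)]\ge\frac k{\hat k}\,E[f(\hat x,\hat y,\hat z)]-O(\sqrt\zeta/\sigma^2)\,w_*.$$

**Proof:** Let $N=\max\{|\hat x|,|\hat y|,\hat k\}$. Scaling $\hat x$ and $\hat y$ by $k/N$ gives fractional catalogs. Since $f\le W$,
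$$\mathrm{val}(\hat z)\ge\frac kNf(\hat x,\hat y,\hat z)\ge\frac k{\hat k}f(\hat x,\hat y,\hat z)-\frac{N-\hat k}kW.$$
Now use $E[N-\hat k]=O(\sqrt\zeta\,n)$ and $W\le w_*/\sigma$. □

To check the variance condition we use a consequence of the Hermite expansion. If $X,X'$ are jointly standard normal with correlation $\rho$, then
$$|\mathrm{Cov}(F(X),F'(X'))|\le|\rho|\sqrt{\mathrm{Var}\,F(X)\;\mathrm{Var}\,F'(X')}\tag{6}$$
for all bounded measurable $F,F'$.

The following inequality underlies the $0.8736$-approximation for Max-Bisection in [2]. Its proof there is computer-assisted. We need it only away from the boundary.

**Lemma 8 (Austrin, Benabbas and Georgiou [2, Sections 4 and 7])** *Let $c=0.86451$. Let $s,s'$ be $\pm1$ random variables such that $|E[s]|$, $|E[s']|$ and $|E[ss']|$ are at most $1-10^{-4}$. Let $X,X'$ be jointly standard normal, with the same correlation coefficient as $s,s'$. Set $\hat s=1$ if $X>\tau(\frac{1+cE[s]}2)$ and $\hat s=-1$ otherwise, and define $\hat s'$ likewise. Then*
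$$\Pr[\hat s\ne\hat s']\ge0.8736\,\Pr[s\ne s'].$$

Replacing $s'$ by $-s'$ gives the same inequality for the probabilities of agreement.

**Theorem 9** *For every $0<\epsilon<1$, there is a randomized algorithm for 2-CSP with running time $(n+m)^{\mathrm{poly}(1/(\epsilon\sigma))}$ and ratio $R(\sigma)-\epsilon$, where*
$$R(\sigma)=\frac{0.8779}{0.8734+0.0678/\min\{\sigma,1/2\}}.$$
*In particular, ratio $0.87$ is attained in polynomial time whenever $k\ge n/2$.*

**Proof:** Put $\alpha=0.8734$, $\nu=0.8644$ and $t=\nu/c$. Then $t<1-10^{-4}$ and $0.8736\,t>\alpha$. Let $x_i'=2x_i-1$ and $y_i'=2y_i-1$, and let $s$ range over the $\pm1$ variables $x_i',y_i',z_j$.

Draw a centered Gaussian vector indexed by these variables, with covariance matrix $t^2\widetilde{\mathrm{Cov}}+(1-t^2)I$. Rescale its coordinates to unit variance and call them $X_s$. Set $\hat s=1$ if $X_s>\tau(\frac{1+\nu\tilde E[s]}2)$, and $\hat s=-1$ otherwise. This defines $(\hat x,\hat y,\hat z)$, and $E[\hat s]=\nu\tilde E[s]$. Return the better of the greedy solution and the adjusted solution for $\hat z$. Let $M$ be the expected value of the output.

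Consider distinct variables $s,s'$ with their joint distribution under $\tilde E$. Replace each of them independently, with probability $1-t$, by a fair sign. The new pair has means $t\tilde E[s]$ and $t\tilde E[s']$, and mixed moment $t^2\tilde E[ss']$. Its correlation coefficient is that of $X_s,X_{s'}$, so Lemma 8 applies to it. Since $1+t^2\rho\ge t(1+\rho)$ for $|\rho|\le1$, we obtain
$$E[1\pm\hat s\hat s']\ge\alpha\,\tilde E[1\pm ss'].\tag{7}$$

In the new variables,
$$f=\frac14\sum_{i,j}w_{ij}\big[(1+x_i'z_j)+(1-y_i'z_j)\big]+\frac14\sum_id_i(x_i'+y_i').$$
Let $T$ be the pseudo-expectation of the last term. By Lemma 1,
$$T=\sum_id_i\frac{a_i+b_i}2-\frac W2\le G-\frac V2\le M-\frac V2.$$
Together with (7), this gives
$$E[f(\hat x,\hat y,\hat z)]\ge\alpha(V-T)+\nu T\ge0.8779\,V-0.009\,M.\tag{8}$$

The correlation of $X_s$ and $X_{s'}$ is at most $10^4|\widetilde{\mathrm{Cov}}(s,s')|$ in absolute value. By (6) and Lemma 6, the variances of $|\hat x|$ and $|\hat y|$ are at most $n+O(\zeta n^2)=O(\zeta n^2)$. Their means equal $\nu k+0.0678n$. So Lemma 7 applies with
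$$\hat k/k=\nu+0.0678/\min\{\sigma,1/2\}\ge1.$$
Substituting (8) and solving for $M$, we get $M\ge R(\sigma)V-O(\sqrt\zeta/\sigma^2)w_*$. Also $V\ge(1-\zeta/\sigma)w_*$. It suffices to take $\zeta$ to be a small constant multiple of $\epsilon^2\sigma^4$. Finally, $R(1/2)=0.8779/1.009>0.87$. □

| $\sigma$ | 0.10 | 0.20 | 0.25 | 0.33 | 0.40 | 0.50 | 0.60 | 0.70 |
|---|---|---|---|---|---|---|---|---|
| Xu, Ye and Zhang [15] | 0.5 | 0.5 | 0.5 | 0.5086 | 0.5830 | 0.6736 | 0.7133 | 0.7142 |
| Theorem 9 | 0.565 | 0.724 | 0.766 | 0.813 | 0.841 | 0.870 | 0.870 | 0.870 |

Table 1: Old and new ratios. The values of $R(\sigma)$ are rounded down.

The function $R$ falls below $1/2$ near $\sigma=0.077$. For very small $\sigma$ we use a different rounding, which is analyzed in Appendix 1.

**Theorem 10** *For all sufficiently small $\sigma$, there is a randomized algorithm for 2-CSP with running time $(n+m)^{\mathrm{poly}(1/\sigma)}$ and ratio*
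$$\frac12+\psi(\sigma)-O\big(\psi(\sigma)^2\big)=\frac12+\Big(\sqrt{\frac2\pi}-o(1)\Big)\sqrt{\sigma\ln\frac1\sigma}\qquad(\sigma\to0).$$

## 5 An upper bound of the same order

A distribution on $\{-1,1\}^r$ is *pairwise uniform* if any two of its coordinates are independent fair signs. A *random formula* for a predicate has $N$ variables and $\Delta N$ independent constraints. Each constraint applies the predicate to $r$ distinct random variables with random signs. The following is the pairwise uniform case of the hypothesis of Barak, Kindler and Steurer [3], stated for randomized algorithms.

**Hypothesis:** Fix constants $\Delta,\epsilon>0$ and a predicate whose satisfying assignments support a pairwise uniform distribution. No bounded-error polynomial time algorithm accepts a $1-o(1)$ fraction of the random formulas and rejects every formula in which a $1-\epsilon$ fraction of the constraints can be satisfied.

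**Theorem 11** *There is a function $U(\sigma)=\frac12+(1+o(1))\sqrt{\sigma\ln(1/\sigma)}$, as $\sigma\to0$, such that the following hold for every sufficiently small rational $\sigma$.*

*(a) There are arbitrarily large instances with $k=\sigma n$ on which $w_*$ is at most $U(\sigma)$ times the value of the Lasserre relaxation of degree $\Omega_\sigma(n)$.*

*(b) Under the Hypothesis, no randomized polynomial time algorithm has ratio $U(\sigma)$ on the instances with $k=\sigma n$.*

The proof is in Appendix 2.

## 6 Final remarks

Under the Hypothesis, Theorems 10 and 11 determine the best advantage over $1/2$, as $\sigma\to0$, to within a factor $\sqrt{\pi/2}+o(1)$, which is about $1.25$. We do not know the exact constant, or whether an upper bound of this order follows from $P\ne NP$.

For $\sigma$ above roughly $0.87$, our results do not improve on the greedy ratio $\sigma$. The algorithms of Section 4 are polynomial for fixed $\sigma$, but their exponents are very large. It would be useful to obtain the same ratios from a relaxation as small as (2).

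## References

[1] V. Asodi and S. Safra. On the complexity of the catalog-segmentation problem. Unpublished manuscript, 2001.

[2] P. Austrin, S. Benabbas, and K. Georgiou. Better balance by being biased: A 0.8776-approximation for Max Bisection. *ACM Transactions on Algorithms*, 13(1), 2016. arXiv:1205.0458.

[3] B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *Proceedings of ITCS*, 2013.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proceedings of FOCS*, 2011.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. In *Proceedings of STOC*, 2006.

[6] Y. Dodis, V. Guruswami, and S. Khanna. The 2-catalog segmentation problem. In *Proceedings of SODA*, 1999.

[7] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

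[8] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18:67–81, 1997.

[9] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[10] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51:263–280, 2004.

[11] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *Proceedings of STOC*, 2017. arXiv:1701.04521.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012. arXiv:1110.1064.

[13] R. Saket. Quasi-random PCP and hardness of 2-catalog segmentation. In *Proceedings of FSTTCS*, pages 447–458, 2010.

[14] C. Wu, D. Xu, and X. Zhao. An improved approximation algorithm for the 2-catalog segmentation problem using semidefinite programming relaxation. *Journal of Industrial and Management Optimization*, 8, 2012.

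[15] D. Xu, Y. Ye, and J. Zhang. Approximate the 2-catalog segmentation problem using semidefinite programming relaxations. Manuscript, May 2002.

## 7 Appendix 1. The proof of Theorem 10

We keep $\tilde E$, $V$, $a$ and $b$ from Section 4. Put $\psi_0=\psi(\sigma)$ and
$$p_i=\frac{a_i+b_i}2,\qquad D=\sum_id_ip_i,\qquad\mu_j=\tilde E[z_j],\qquad e_{ij}=\frac12\tilde E[x_i(1-z_j)+y_i(1+z_j)]\ge0.$$
By (1), $\sum_{i,j}w_{ij}e_{ij}=2D-V$, so $D\ge V/2$.

Let $u_i$ and $v_j$ now be Gram vectors for the covariances of the variables $x_i-y_i$ and $z_j$. Then $\|u_i\|^2\le2p_i$ and $\|v_j\|^2=1-\mu_j^2$. Since $u_i\cdot v_j=\tilde E[(x_i-y_i)(z_j-\mu_j)]$, we have
$$|u_i\cdot v_j|\le4p_i,\qquad u_i\cdot v_j=a_i(1-\mu_j)+b_i(1+\mu_j)-2e_{ij}.\tag{9}$$

The algorithm applies the adjusting procedure to three sign vectors and returns the best result.

**Step 1. Two deterministic solutions.** The first vector is $(1,\dots,1)$. The second has entries $z_j=\mathrm{sign}\big(\sum_iw_{ij}(a_i-b_i)\big)$, with ties broken arbitrarily. By Lemma 1 its value is at least $D+\frac12\sum_j|\sum_iw_{ij}(a_i-b_i)|$.

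We may assume that both values are below $(\frac12+\psi_0)V$. As $V/2\le D\le G$ and $\sigma W\le G$, it follows that
$$\sum_{i,j}w_{ij}e_{ij}\le2\psi_0V,\qquad\sum_id_i(p_i-\sigma)\ge-\psi_0V,\qquad\sum_j\Big|\sum_iw_{ij}(a_i-b_i)\Big|\le2\psi_0V.\tag{10}$$

**Step 2. Scaling the items.** Let $\delta=\sigma\psi'(\sigma)/\psi(\sigma)$. We claim that, for small $\sigma$, we have $0<\delta<1/2$ and
$$\psi_0\,e^{\delta(1-\sigma/p)}\le\psi(p)\qquad\text{for all }0<p\le2/3.\tag{11}$$
Write $\tau=\tau(p)$ and $\gamma(p)=p\tau/\phi(\tau)$. From $d\tau/dp=-1/\phi(\tau)$ we get
$$p\psi'/\psi=\gamma-\tfrac12,\qquad p\gamma'=\gamma-\gamma^2-\gamma^2/\tau^2.$$
By the usual Gaussian tail estimates, $\gamma$ tends to $1$ from below as $p\to0$. So the derivative of $p(\gamma(p)-\frac12)$ tends to $1/2$, and this function is positive and increasing on some fixed interval $(0,p_0]$. For $\sigma<p_0$ we therefore have $0<\delta<1/2$.

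The function $\ln\psi(p)-\delta(1-\sigma/p)$ has derivative
$$\frac{p(\gamma(p)-\frac12)-\sigma(\gamma(\sigma)-\frac12)}{p^2}.$$
Its minimum on $(0,p_0]$ is thus at $p=\sigma$, which proves (11) on that interval. On $[p_0,2/3]$ the function $\psi$ is bounded below by a positive constant, while the left side of (11) is at most $\sqrt e\,\psi_0\to0$. This proves the claim.

Set $s_i=e^{\delta(1-\sigma/p_i)}$ if $0<p_i\le2/3$, and $s_i=0$ otherwise. Note that $s_i\le\sqrt e$.

**Step 3. Scaling the customers.** Let $\lambda_j=\min\{3,(1-\mu_j^2)^{-1/2}\}$, so that $\|\lambda_jv_j\|\le1$. We claim that there are numbers $c_j\in[-2,2]$ such that, for all $0<s\le\sqrt e$,
$$s\lambda_j(1-\mu_j)\ge1+\ln s-c_j,\qquad s\lambda_j(1+\mu_j)\ge1+\ln s+c_j.\tag{12}$$
By symmetry we may assume $\mu_j\ge0$. Put $r=\lambda_j(1+\mu_j)\in[1,6]$.

If $\lambda_j=(1-\mu_j^2)^{-1/2}$, then $\lambda_j(1-\mu_j)=1/r$. Take $c_j=\ln r$. Both inequalities are then instances of $t\ge1+\ln t$.

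Otherwise $\lambda_j=3$ and $\mu_j>0.94$, so $r>e^{3/2}$. Take $c_j=3/2$. The first inequality holds because its right side is not positive. The second follows from $sr\ge1+\ln s+\ln r$.

**Step 4. An inequality for each pair.** For all $i$ and $j$,
$$s_i\lambda_j\,u_i\cdot v_j\ge2p_i+2\delta(p_i-\sigma)-c_j(a_i-b_i)-15e_{ij}.\tag{13}$$

*Case 1: $0<p_i\le2/3$.* Multiply the two inequalities (12), at $s=s_i$, by $a_i$ and $b_i$, and add them. Then use (9), the identity $p_i\ln s_i=\delta(p_i-\sigma)$, and $2s_i\lambda_j\le15$.

*Case 2: $p_i=0$.* The left side is $0$ and the right side is $-2\delta\sigma$.

*Case 3: $p_i>2/3$.* The left side is $0$. We have $e_{ij}\ge\tilde E[x_iy_i]\ge2p_i-1>1/3$, so the right side is at most $2+1+2-5=0$.

Summing (13) with weights $w_{ij}$ and using (10), we obtain
$$\sum_{i,j}w_{ij}s_i\lambda_j\,u_i\cdot v_j\ge2D-(1+4+30)\psi_0V\ge(1-35\psi_0)V.\tag{14}$$

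**Step 5. The third solution.** Let $X_i$ be attached to $\psi_0s_iu_i/J(p_i)$, read as the zero vector when $s_i=0$. This is permitted by (3) and (11). Let $Z_j$ be attached to $\lambda_jv_j$. Put
$$\hat x_i=\mathbf 1\{X_i>\tau(p_i)\},\qquad\hat y_i=\mathbf 1\{-X_i>\tau(p_i)\},\qquad\hat z_j=\mathrm{sign}(Z_j).$$
Then $E[\hat x_i]=E[\hat y_i]=p_i$ and $E[\hat y_i\hat z_j]=-E[\hat x_i\hat z_j]$. If $s_i=0$, the last expectation is zero. If $s_i>0$, then (9) gives $|\psi_0s_i\lambda_j\,u_i\cdot v_j|\le20\psi_0p_i$. So Lemma 2(b) applies with $\beta=20\psi_0$ when $\sigma$ is small. Using (14) and $V/2\le D\le V$, we get
$$E[f(\hat x,\hat y,\hat z)]=D+\sum_{i,j}w_{ij}E[\hat x_i\hat z_j]\ge\Big(\frac12+\psi_0-35\psi_0^2-O(\psi_0^3)\Big)V.$$

By (11), $\psi_0s_i/J(p_i)\le1/\sqrt{2p_i}$ whenever $s_i>0$. So (6) gives $|\mathrm{Cov}(\hat x_i,\hat x_{i'})|\le|u_i\cdot u_{i'}|/2$ for $i\ne i'$, and the same holds for $\hat y$. Lemma 6 gives $\sum_{i,i'}|u_i\cdot u_{i'}|\le4\zeta n^2$. Hence Lemma 7 applies with $\hat k=k$.

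Take $\zeta=\sigma^6$. The losses in Lemmas 6 and 7 are then $O(\sigma)w_*$, which is $O(\psi_0^2)w_*$ by Lemma 2(a). This proves the ratio $\frac12+\psi_0-O(\psi_0^2)$. Finally, $\psi_0=\phi(\tau(\sigma))/\sqrt{\pi\sigma}$ and $\phi(\tau(\sigma))\sim\sigma\sqrt{2\ln(1/\sigma)}$, which gives the asymptotic form. □

## 8 Appendix 2. The proof of Theorem 11

The idea of reducing random formulas to 2-CSP is due to Feige [7]. We apply it to the Hadamard predicate. We also use a theorem of Kothari, Mori, O'Donnell and Witmer [11, Theorem 1.1 and Remark 1.3]:

*Suppose that a predicate supports a pairwise uniform distribution and that $\Delta$ is a large constant. With probability $1-o(1)$, a random formula has a pseudo-expectation of degree $\Omega(N)$, on its $N$ Boolean variables, under which the fraction of satisfied constraints is $1-o(1)$.*

**The instance.** Let $r\le1/(2\sigma)$ be the largest integer such that $r-1$ is a prime congruent to $3$ modulo $4$. By the prime number theorem for progressions, $2r\sigma\to1$ as $\sigma\to0$. Paley's construction gives a Hadamard matrix of order $r$. Let $C\subset\{-1,1\}^r$ consist of its rows and their negatives. The columns are orthogonal, so the uniform distribution on $C$ is pairwise uniform.

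A constraint $e$ consists of distinct variables $v_1,\dots,v_r$ and signs $b_1,\dots,b_r$. An assignment $\chi\in\{-1,1\}^N$ satisfies $e$ if $(b_l\chi(v_l))_{l\le r}\in C$. Fix an integer $\Delta\ge16r^4$ such that $\Delta/\sigma$ is an integer.

Given a formula with $k=\Delta N$ constraints, create $2N$ customers $(v,s)$, one for each variable $v$ and sign $s$. For each constraint $e$ and each $c\in C$, create an item $(e,c)$ wanted by the $r$ customers $(v_l,b_lc_l)$. This gives $2rk\le k/\sigma$ items. Add items that nobody wants until $n=k/\sigma$. An optimal solution need not use them. Every solution has value at most $2kr$.

**From assignments to catalogs.** Given $\chi$, let $c_e=(b_l\chi(v_l))_l$ if $e$ is satisfied, and let $c_e$ be a fixed member of $C$ otherwise. Put
$$A_1=\{(e,c_e)\}_e,\qquad A_2=\{(e,-c_e)\}_e,\qquad z_{(v,s)}=s\chi(v).\tag{15}$$
Both catalogs have exactly $k$ items for every $\chi$. Each satisfied constraint contributes $2r$ to (1), and every other constraint contributes a nonnegative amount.

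**The optimum for a random formula.** Fix $z\in\{-1,1\}^{2N}$, and let $\bar z$ be the average of its entries. Put
$$Y_{e,c}=\sum_{l=1}^r\big(z_{(v_l,b_lc_l)}-\bar z\big),\qquad\lambda=\sqrt{2r\ln(2r)},\qquad T_e=\frac12\sum_{c\in C}\max\{|Y_{e,c}|-\lambda,0\}.$$
For any two catalogs of $k$ items of the form $(e,c)$, the value of (1) is
$$kr+\frac12\Big(\sum_{(e,c)\in A_1}Y_{e,c}-\sum_{(e,c)\in A_2}Y_{e,c}\Big)\le kr+k\lambda+\sum_eT_e.$$

For fixed $c$, the $r$ customers of $(e,c)$ are within total variation distance $o(1)$ of $r$ independent uniform customers, as $N\to\infty$. Hoeffding's inequality therefore gives
$$E[T_e]\le r\int_\lambda^\infty2\exp\Big(-\frac{s^2}{2r}\Big)ds+o(1)\le\frac r\lambda+o(1).$$
The variables $T_e$ are independent and lie in $[0,2r^2]$. By Hoeffding's inequality again, for large $N$,
$$\Pr\Big[\sum_eT_e>k\Big(\frac r\lambda+1\Big)\Big]\le\exp\Big(-\frac k{8r^4}\Big)\le\exp(-2N).$$
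There are $4^N$ choices of $z$. So with probability $1-o(1)$,
$$w_*\le2kr\,U_0,\qquad\text{where }U_0=\frac12+\frac\lambda{2r}+\frac1{2\lambda}+\frac1{2r}.\tag{16}$$
Define $U(\sigma)=U_0+\sigma$. Since $2r\sigma\to1$, this function has the stated asymptotic form. It is below $1$ for small $\sigma$.

**Proof of (a).** Take a formula for which both (16) and the conclusion of [11] hold. In (15), every variable of the catalog instance is a function of at most $r$ coordinates of $\chi$, and the size constraints hold identically. Substituting (15) into the pseudo-expectation of [11] thus gives a feasible pseudo-expectation of degree $\Omega_\sigma(n)$.

The contribution of a constraint $e$ to (1), minus $2r\cdot\mathbf 1\{e\text{ is satisfied}\}$, is a nonnegative function of $r$ coordinates of $\chi$. Its pseudo-expectation is therefore nonnegative. Hence the relaxation has value at least $(1-o(1))2kr$. Comparing with (16) proves (a).

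**Proof of (b).** Suppose that a polynomial time algorithm has ratio $U(\sigma)$. Given a formula, run it $O(1/\sigma)$ times on the instance above, and reject if some run has value above $2krU_0$. By (16), a $1-o(1)$ fraction of the random formulas are always accepted.

If a $1-\sigma/2$ fraction of the constraints can be satisfied, then by (15) each run has expected value at least
$$U(\sigma)(1-\sigma/2)\,2kr\ge(U_0+\sigma/2)\,2kr.$$
Each run then exceeds $2krU_0$ with probability at least $\sigma/2$, so the formula is rejected with probability at least $2/3$. This contradicts the Hypothesis. □
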